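# The Breakdown Cost of Resampling Observations at a Unit Root

Claude

*Autonomous unpublished manuscript*

## Abstract

Block subsampling tests of predictability allow for an integrated predictor, but their critical values have low breakdown points. We ask whether another way of drawing observations can do better. We study a Gaussian predictive regression with a unit root, $t$-statistics with a least squares or $M$-estimator expansion, and all data-independent plans that draw a growing number of distinct observations, $O(n)$ in total. Among plans that are consistent when the predictor is exogenous, size control at one nominal level under weak endogeneity forces the resample to be asymptotically a single block. For a statistic with breakdown point $b<1$, the critical value at level $\alpha$ then has asymptotic breakdown point at most $\alpha b$. Raising this to $\kappa\le b$ leaves at least a fraction $1-\alpha b/\kappa$ of the overrejection of the normal test, to second order in the endogeneity, and this bound is attained. If the statistic fails only on fully contaminated resamples, the bound is $\alpha$ for resamples of size $O(\sqrt n)$, while a few extra dates remove it for longer blocks.

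## 1 Introduction

Tests of stock return predictability usually regress returns on a persistent variable whose innovations are correlated with the returns. The $t$-statistic is then not normal, even in large samples; see Cavanagh, Elliott and Stock (1995) and Stambaugh (1999). Resampling offers a way to estimate its distribution. The subsampling of Politis and Romano (1994), which recomputes the statistic on short blocks, remains consistent at a unit root. Romano and Wolf (2001), Choi and Chue (2007), and Andrews and Guggenberger (2009) study its size with persistent data.

Resampled critical values are, however, sensitive to anomalous observations. Singh (1998) measures this sensitivity by the breakdown point of a bootstrap quantile. Salibian-Barrera and Zamar (2002) and Camponovo, Scaillet and Trojani (2012) develop more resistant methods for independent data.

The work closest to ours is Camponovo, Scaillet and Trojani (2016), henceforth CST, who treat time series. Consider a test at level $\alpha$ and blocks that are long, but short relative to the sample. Their Theorem 1 bounds the breakdown point of the subsampling critical value by about $\alpha b$, where $b$ is the breakdown point of the statistic. Their Theorem 2 gives about $\alpha$ for a fast robust subsampling. Their figures for the block bootstrap are much higher, but they set the bootstrap aside when the predictor is highly persistent.

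There are many ways of drawing observations between these two methods. One can join a few blocks, as in Tewes, Nordman and Politis (2017) and Kuffner, Lee and Young (2017). One can also thin a block, repeat some dates, or mix several schemes. The results known to us establish consistency or inconsistency for particular schemes, such as the failure of the autoregressive bootstrap in Basawa et al. (1991). They leave open whether some scheme combines the validity of subsampling with the resistance of the bootstrap.

We answer this question for all schemes that draw dates independently of the data, with a growing number of distinct dates and resample size $O(n)$. We work in the Gaussian unit root model, with statistics that have a least squares or $M$-estimator expansion. Our contributions are the following.

First, we prove a finite-sample inequality. Among all sets of $m\ge14$ dates, the blocks are the only maximizers of the second moment of the known-variance Dickey–Fuller statistic. The inequality quantifies the loss caused by gaps.

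Second, we obtain a converse to the consistency of subsampling. Suppose that a scheme is consistent under exogeneity. Its symmetric test controls size at one level under weak endogeneity if and only if the scheme is asymptotically block subsampling, in an explicit metric.

Third, for $b<1$, we show that $\alpha b$ bounds the asymptotic breakdown point of every valid scheme. We also find the least overrejection compatible with a higher breakdown point, to second order in the innovation correlation.

Finally, we consider the breakdown criterion that CST use for fast robust resampling. Their value $\alpha$ is optimal for resamples of size $O(\sqrt n)$. For longer blocks, adding five random dates preserves validity and lifts the breakdown point of a 5% test above one half.

Section 2 sets out the model and the class of schemes. Section 3 characterizes the valid schemes, and Section 4 derives the breakdown bounds. Section 5 concludes. Proofs are in Appendix A.

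## 2 Predictive Regression and Resampling Plans

Section 2.1 introduces the model, Section 2.2 the tests, and Section 2.3 the measure of robustness.

### 2.1 The Model

We observe $(y_t,x_{t-1})$, $t=1,\dots,n$, where
$$y_t=\mu+\beta x_{t-1}+u_t,\qquad x_t=x_{t-1}+v_t .$$

**Assumption 1.** We have $u_t=\delta v_t+\sqrt{1-\delta^2}\,e_t$ with $|\delta|<1$, where all $v_t$ and $e_t$ are independent standard normal variables.

A method that is valid in a larger model must be valid in this one. Our negative results therefore carry over to any model that contains it.

### 2.2 Resampling Tests

A resample is a vector $w$ of nonnegative integers, where $w_t$ counts the copies of observation $t$. Let $N=\sum_t w_t$, $S=\{t:w_t>0\}$ and $m=|S|$. We identify a set of dates with its indicator, and write $\mathbf 1$ for the full sample. A *block* is a set of consecutive dates. A *plan* specifies, for each $n$, the law of a random resample $W$.

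**Assumption 2.** The resample $W$ is independent of the data, and its law does not depend on $\delta$. Moreover, $2\le m\le N\le Cn$ for a constant $C$, and $m\to\infty$ in probability.

This class contains subsampling, the $m$ out of $n$ bootstrap, the moving block and stationary bootstraps of pairs, and their mixtures.

Put $X_t=x_{t-1}$, $\bar X_w=N^{-1}\sum_t w_tX_t$ and $\tilde X^w_t=X_t-\bar X_w$. Define
$$D_w=\sum_t w_t(\tilde X_t^w)^2,\qquad h_{w,t}=\frac{w_t\tilde X^w_t}{\sqrt{D_w}},\qquad \lambda_w=\frac{D_w}{D_{\mathbf 1}},\qquad a_w=h_w-\sqrt{\lambda_w}\,h_{\mathbf 1}.$$
The least squares slopes satisfy $\sqrt{D_{\mathbf 1}}(\hat\beta_{\mathbf 1}-\beta)=h_{\mathbf 1}'u$ and $\sqrt{D_w}(\hat\beta_w-\hat\beta_{\mathbf 1})=a_w'u$.

Let $T_n$ be a $t$-statistic centered at the true slope. Let $T^*$ be its resampled version, centered at the full-sample estimate.

**Assumption 3.** There are scores $\eta_t=\psi(u_t)$ with $E\eta_t=0$, $E\eta_t^2=1$, $E\eta_t^4<\infty$ and $E[u_t\eta_t]\ne0$ such that, for every $\delta$,
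$$T_n=h_{\mathbf 1}'\eta+o_p(1),\qquad T^*=(1+o_p(1))\,a_W'\eta+o_p(1).$$
If $\psi$ is nonlinear, then also $\max_t|a_{W,t}|\to0$ in probability.

Least squares with the full-sample residual variance satisfies Assumption 3 under every plan. For $M$-estimators and their fast one-step versions, this is the usual first-order expansion with negligible leverage; see Lucas (1995) for the unit root case. We take that expansion as given.

Let $B$ be a standard Brownian motion on $[0,1]$, with $\tilde B=B-\int B$, and define
$$\tau=\frac{\int\tilde B\,dB}{(\int\tilde B^2)^{1/2}},\qquad \gamma=E\tau^2,\qquad \delta_\psi=\delta\,E[u_t\eta_t].$$
It is classical that $T_n\Rightarrow\delta_\psi\tau+(1-\delta_\psi^2)^{1/2}Z$, with $Z$ standard normal and independent of $\tau$. Numerically, $\gamma\approx3.06$.

Let $P^*$ denote probability given the data. A plan is *consistent at $\delta$* if $\sup_q|P^*(T^*\le q)-P(T_n\le q)|\to0$ in probability. Like CST, we use the symmetric test, which rejects when $|T_n|$ exceeds the $(1-\alpha)$-quantile of $|T^*|$ under $P^*$. We fix $\alpha\in(0,1)$ and write $p_n(\delta)$ for the null rejection probability.

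### 2.3 Quantile Breakdown Point

Suppose that the resampled statistic fails when outliers make up a share of at least $b$ of the resample. The critical value fails when this happens with probability above $\alpha$. Its breakdown point is
$$b_n^*=\frac1n\min\Big\{|\mathcal C|:\ \mathcal C\subset\{1,\dots,n\},\ P\Big(\sum_{t\in\mathcal C}W_t\ge bN\Big)>\alpha\Big\}.$$
This is the counting rule behind both theorems of CST, without their cap at $1/2$. Conventional resampling of a robust statistic has $b\le1/2$. Their analysis of fast robust resampling corresponds to $b=1$.

Consider a uniformly drawn block of length $\ell$. Each date lies in at most $\ell$ of the $n-\ell+1$ blocks, so Markov's inequality gives
$$b_n^*\ge\alpha b\,(n-\ell+1)/n.\tag{1}$$

The number $b_n^*$ depends on the statistic only through $b$. Hence, once a plan is required to be valid for least squares, our bounds apply to every statistic used with that plan. They cover the statistic of CST in this sense. Its weights also depend on the regressor, and we do not claim that it satisfies Assumption 3 for a fixed tuning constant.

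## 3 Resampling Plans and Asymptotic Size

Section 3.1 compares sets of dates in finite samples. Section 3.2 uses this comparison to identify the valid plans.

### 3.1 Gaps and the Dickey–Fuller Statistic

For $S=\{t_1<\dots<t_m\}$, the variable $h_S'v$ is the known-variance Dickey–Fuller statistic computed on $S$. Let $\gamma_m$ be its second moment when $S$ is a block. We measure the gaps in $S$ by
$$g(S)=m^{-3}\sum_{i=1}^{m-1}i(m-i)(t_{i+1}-t_i-1).$$

**Theorem 1.** *Under Assumption 1, every set $S$ of $m\ge14$ dates satisfies*
$$E(h_S'v)^2\le\gamma_m-\frac{g(S)}{40\,(25+g(S))},\qquad E(h_S'v)^4\le C_0,$$
*where $C_0$ is an absolute constant. Moreover, $\gamma_m\to\gamma\ge2$.*

Endogeneity inflates the second moment of the $t$-statistic, and a valid critical value has to reproduce this inflation. By Theorem 1, long blocks reproduce just enough. Sets with substantial gaps produce too little, and no large set produces a surplus that could offset the deficit in a mixture.

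### 3.2 Valid Plans

We measure the distance from a resample $w$ to a block $I$ by
$$d(w,I)=\frac1{|I|^2}\sum_t\big(w_t-1_I(t)\big)^2\big(|I|+\operatorname{dist}(t,I)\big).$$

**Theorem 2.** *Under Assumptions 1–3, the following are equivalent.*

*(a) The plan is consistent at every $\delta$.*

*(b) The plan is consistent at $0$ and at one $\delta\neq0$.*

*(c) The plan is consistent at $0$, and $\limsup_np_n(\delta)\le\alpha$ for each $\delta$ in some nonzero sequence tending to $0$.*

*(d) A block $I$ can be drawn jointly with $W$, independently of the data, so that in probability*
$$|I|\to\infty,\qquad \frac{|I|}n\to0,\qquad d(W,I)\to0,\qquad\frac{|I\cap\check I|}{|I\cup\check I|}\to0,$$
*where $\check I$ is an independent copy of $I$.*

We call such a plan *valid*. Under endogeneity, condition (c) concerns a single nominal level and allows the test to be conservative. It nevertheless excludes, for example, the moving block bootstrap, the union of two independently and uniformly placed blocks of equal length $o(n)$, and the use of every second date of a block.

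## 4 Quantile Breakdown Point Bounds

Section 4.1 treats the case $b<1$, and Section 4.2 the case $b=1$.

### 4.1 Conventional Resampling

Let $z$ be the standard normal $(1-\alpha/2)$-quantile, $\phi$ the standard normal density, and $K_\alpha=(\gamma-1)z\phi(z)$. The test that ignores endogeneity and uses the critical value $z$ has limiting size $\alpha+K_\alpha\delta_\psi^2+O(\delta_\psi^4)$. The next theorem determines how much of this distortion a robust plan must retain.

**Theorem 3.** *Let Assumptions 1–3 hold, $0<b<1$ and $\alpha b\le\kappa\le b$. There is a constant $C_\alpha$, depending only on $\alpha$, such that the following hold.*

*(i) Every valid plan has $\limsup_n b_n^*\le\alpha b$. Block subsampling attains this bound.*

*(ii) If a plan is consistent at $0$ and $\liminf_nb_n^*\ge\kappa$, then for every $\delta$,*
$$\liminf_np_n(\delta)\ \ge\ \alpha+\Big(1-\frac{\alpha b}{\kappa}\Big)K_\alpha\delta_\psi^2-C_\alpha\delta_\psi^4 .$$
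*Moreover, for every $\delta$, each subsequential limit of the unconditional law of $T^*$ is a mixture that gives weight at least $1-\alpha b/\kappa$ to $N(0,1)$.*

*(iii) Let $\ell\to\infty$ and $\ell=o(\sqrt n)$. With probability $\alpha b/\kappa$, draw a uniform block of length $\ell$. Otherwise, draw a uniform subset of $\ell$ dates. This plan is consistent at $0$, has $\liminf_nb_n^*\ge\kappa$, and satisfies*
$$\limsup_np_n(\delta)\ \le\ \alpha+\Big(1-\frac{\alpha b}{\kappa}\Big)K_\alpha\delta_\psi^2+C_\alpha\delta_\psi^4 .$$

Table 1 illustrates the trade-off. A 5% test whose critical value resists 10% of outliers keeps at least three quarters of the leading distortion that resampling was meant to remove.

| Breakdown point $\kappa$ | 0.025 | 0.05 | 0.10 | 0.25 | 0.50 |
|---|---|---|---|---|---|
| Least share of distortion retained | 0 | 0.50 | 0.75 | 0.90 | 0.95 |

**Table 1. Robustness and Size Distortion.** Values of $1-\alpha b/\kappa$ for $\alpha=0.05$ and $b=0.5$. The shares refer to the term of order $\delta_\psi^2$.

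### 4.2 Fast Robust Resampling

When $b=1$, one clean observation protects a resample. The distance $d$ permits a few stray dates, provided that they lie within $o(|I|^2)$ of the block. They can range over the whole sample only if $|I|/\sqrt n\to\infty$.

**Theorem 4.** *Let Assumptions 1–3 hold and $b=1$.*

*(i) Every valid plan with $N=O_p(\sqrt n)$ has $\limsup_nb_n^*\le\alpha$. Block subsampling attains this bound.*

*(ii) Let $\ell/\sqrt n\to\infty$ and $\ell=o(n)$, and fix $k\ge1$. Add $k$ independent uniform dates to a uniform block of length $\ell$. This plan is valid, and $b_n^*\ge\alpha^{1/k}$ for every $n$.*

For $\alpha=0.05$ and $k=5$, we obtain $b_n^*>0.54$, against the limit $0.05$ in Theorem 2 of CST. The gain is specific to $b=1$. By Theorem 3, it vanishes as soon as the statistic needs a fixed positive share of clean observations.

## 5 Conclusion

At a unit root, a data-independent plan can reproduce the effect of endogeneity only by drawing what is essentially one block. For $b<1$, the low quantile breakdown point that CST find for subsampling is therefore shared by every valid plan in our class.

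The bounds do not cover plans chosen from the data, including data-driven block lengths. Nor do they cover methods that rebuild the predictor from residuals, as in Paparoditis and Politis (2003), or plans meant only for asymptotically pivotal statistics, such as that of Kostakis, Magdalinos and Stamatogiannis (2015). The size bound in Theorem 3 is sharp to order $\delta_\psi^2$. We have not determined the smallest attainable size under strong endogeneity.

## Appendix A: Mathematical Proofs

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. An arrow $\to$ between random quantities denotes convergence in probability. We use two Gaussian facts repeatedly.

**(F1)** A nonzero positive semidefinite quadratic form $Q$ in centered Gaussian variables satisfies $P(Q\le\varepsilon EQ)\le\sqrt{e\varepsilon}$. This follows from $Ee^{-sQ}\le(1+2sEQ)^{-1/2}$ at $s=1/(2\varepsilon EQ)$. Thus $Q/EQ$ and its inverse are $O_p(1)$.

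**(F2)** The forms $v'\Gamma v$ and $u'\Gamma v$ are $O_p(|\operatorname{tr}\Gamma|+\|\Gamma\|_F)$.

For a resample $w$, put $F_j=N^{-1}\sum_{t\le j}w_t$ and $\sigma_t^2=\operatorname{Var}\tilde X_t^w$. Then
$$\tilde X^w_t=\sum_j\big(F_j-1\{t\le j\}\big)v_j,\qquad \Delta:=ED_w=\sum_tw_t\sigma_t^2=N\sum_jF_j(1-F_j).\tag{A1}$$
Let $t_0$ be the first date with $F_{t_0}\ge1/2$, and let $\sigma_*^2=\sum_j\min(F_j,1-F_j)^2$. From (A1), the integrality of $NF_j$ and the Cauchy–Schwarz inequality,
$$\sigma_t^2\ge\max\big(\sigma_*^2,\ |t-t_0|/4\big),\qquad N\sigma_*^2\le\Delta\le\min\big(N^2\sigma_*^2,\ N\sqrt n\,\sigma_*,\ Nn/4\big).\tag{A2}$$
If a share $s$ of the weight lies more than $r$ to one side of $t_0$, then at least $r$ terms of $\sigma_*^2$ are at least $s^2$. Hence
$$N^{-1}\sum_{|t-t_0|>r}w_t\le2\sigma_*/\sqrt r\le2\sqrt{\Delta/(Nr)}.\tag{A3}$$
Finally, $\lambda_w=O_p(\Delta/n^2)=O_p(1)$, and the identity $h_w'h_{\mathbf 1}=\sqrt{\lambda_w}$ gives
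$$|a_w|^2=|h_w|^2-\lambda_w=1+D_w^{-1}\sum_tw_t(w_t-1)(\tilde X_t^w)^2-\lambda_w.\tag{A4}$$

### A.1 Proof of Theorem 1

Let $\xi=(v_{t_i})_{i\le m}$ and $Y=(\tilde X^S_{t_i})_{i\le m}$. Let $M$ be the projection onto the space $V$ of vectors with zero sum. Put $L=MK$, where $K_{ij}=1\{j<i\}$. Then
$$Y=L\xi+\zeta,\qquad h_S'v=Y'\xi/|Y|,$$
where $\zeta\in V$ collects the innovations dated outside $S$. The vector $\zeta$ is centered Gaussian, independent of $\xi$, and zero for a block.

On $V$, the map $L$ inverts the cyclic difference operator. Its restriction to $V$ is therefore $-\frac12\mathrm{Id}+\Omega$, with $\Omega$ skew-symmetric. The eigenvalues of $\Omega'\Omega$ are $\frac14\cot^2(\pi j/m)$, $1\le j<m$. It follows that
$$\operatorname{tr}L=-\frac{m-1}2,\qquad\operatorname{tr}L^2=\frac{m-1}4-\frac{(m-1)(m-2)}{12},\qquad\|\Omega\|_{\rm op}^2\le\frac{m^2}{4\pi^2}.$$
Also, $Y'LY=-|Y|^2/2$ and $Y'L^2Y=|Y|^2/4-|\Omega Y|^2$.

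*Step 1: an exact identity.* We integrate by parts twice in $\xi$, as in Stein (1981). This is legitimate because the second derivatives below are $O(|Y|^{-2})$, and $L$ maps onto $V$, whose dimension is at least 13. We obtain
$$E(h_S'v)^2-1=E\sum_{i,j}\partial_i\partial_j\frac{Y_iY_j}{|Y|^2}.$$
Since $\partial_jY_i=L_{ij}$,
$$\sum_j\partial_j\frac{Y_iY_j}{|Y|^2}=\frac{(LY)_i+(\operatorname{tr}L+1)Y_i}{|Y|^2}.$$
The divergence of this vector field is $[\operatorname{tr}L^2+(\operatorname{tr}L+1)^2]/|Y|^2-2Y'L^2Y/|Y|^4$. Therefore
$$E(h_S'v)^2=1+E\Big[\frac{c_m}{|Y|^2}+\frac{2|\Omega Y|^2}{|Y|^4}\Big],\qquad c_m=\frac{(m-2)(m-4)}6.\tag{A5}$$

*Step 2: convexity.* Write the bracket in (A5) as $c_m/(2|Y|^2)+\rho(Y)^{-2}$, where
$$\rho(Y)=\frac{|Y|^2}{(Y'QY)^{1/2}},\qquad Q=\frac{c_m}2\mathrm{Id}+2\Omega'\Omega .$$
For $m\ge14$ we have $c_m/m^2\ge5/49>1/\pi^2$. Thus the eigenvalues of $Q$ lie within a factor 2 of each other.

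This makes $\rho$ a norm on $V$, by the classical convexity condition for Booth's oval, which we verify. On any two-dimensional subspace, $\rho=r\,p(\theta)$ in polar coordinates. Here $p=q^{-1/2}$ and $q=q_1\cos^2\theta+q_2\sin^2\theta$, with $q_1\le q_2\le2q_1$. Convexity is equivalent to $p+p''\ge0$, and
$$p+p''\ge q^{-3/2}(q-q''/2)=q^{-3/2}(3q-q_1-q_2)\ge0.$$

Anderson's (1955) inequality states that translating a centered Gaussian vector cannot increase the probability of a symmetric convex set. Conditioning on $\zeta$, we conclude that $E\rho(Y)^{-2}\le E\rho(L\xi)^{-2}$.

*Step 3: the loss.* The ordered eigenvalues of $\operatorname{Cov}Y$ dominate those of $LL'$. We can therefore realize $|L\xi|^2$ and $|Y|^2$ as $Q_0$ and $Q_0+Q_1$, where $Q_0$ and $Q_1$ are positive semidefinite Gaussian forms. By (A1), $EQ_0=(m^2-1)/6$ and $EQ_1=m^2g(S)$.

By Markov's inequality and (F1), the event $\{Q_0\le m^2,\ Q_1\ge m^2g(S)/25\}$ has probability at least $1-1/6-\sqrt e/5>1/2$. Hence
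$$\gamma_m-E(h_S'v)^2\ge\frac{c_m}2E\Big[\frac1{Q_0}-\frac1{Q_0+Q_1}\Big]\ge\frac{c_m}{4m^2}\cdot\frac{g(S)}{25+g(S)}.$$
Since $c_m/m^2>1/10$, this proves the first inequality.

*Step 4: the fourth moment.* Meyer's inequality (Nualart, 2006, Section 1.5) states that a vector field $h$ in the Gaussian Sobolev space $\mathbb D^{1,4}$ satisfies
$$E(h'\xi-\operatorname{div}h)^4\le c\,\big(E|h|^4+E\|\nabla h\|_F^4\big),$$
with $c$ independent of the dimension. We apply it to $h=Y/|Y|$, given $\zeta$. Both $\|\nabla h\|_F$ and $|\operatorname{div}h|=(m-2)/(2|Y|)$ are at most $m/|Y|$.

The nonzero eigenvalues of $LL'$ are $[4\sin^2(\pi j/2m)]^{-1}\ge m^2/(\pi j)^2$, $1\le j<m$. So $|Y|^2$ stochastically dominates $m^2\chi^2_5/(25\pi^2)$, and $E(m/|Y|)^4$ is bounded by an absolute constant. This gives $C_0$.

For blocks, $h_S'v\Rightarrow\tau$, and uniform integrability yields $\gamma_m\to\gamma$. By (A5) and Jensen's inequality, $\gamma_m\ge1+6c_m/(m^2-1)\to2$. ∎

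### A.2 Plans That Are Consistent at Zero

Call a deterministic sequence $w=w_n$ with $N\le Cn$ *regular* if $m\to\infty$, $|a_w|\to1$, and $n^{-1/2}\sum_{t\le sn}a_{w,t}\to0$ for each rational $s\in[0,1]$. For nonlinear $\psi$, we also require $\max_t|a_{w,t}|\to0$. By (A4) and (F1), a regular sequence satisfies
$$\sum_tw_t^2\sigma_t^2=O(\Delta).\tag{A6}$$

**Lemma 1.** *Let $\check W$ be an independent copy of $W$. The plan is consistent at $0$ if and only if*
$$|a_W|\to1\quad\text{and}\quad a_W'a_{\check W}\to0.\tag{A7}$$
*In that case there are deterministic sets $\mathcal G_n$ with $P(W\in\mathcal G_n)\to1$ such that every sequence $w_n\in\mathcal G_n$ is regular.*

**Proof.** We use the two-draw criterion that goes back to Hoeffding (1952). Computing the first two moments of $P^*(T^*\le q)$ shows that consistency holds exactly when the statistics from $W$ and $\check W$ converge jointly to two independent copies of the limit of $T_n$.

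At $\delta=0$, $\eta$ is independent of $v$. Put $c=\theta_1a_W+\theta_2a_{\check W}$. Given $c$, the characteristic function of $c'\eta$ at $s$ is $\exp(-s^2|c|^2/2)+o_p(1)$. This is exact for linear $\psi$, and otherwise follows from $\max_t|c_t|\to0$. Consistency thus means that $E\exp(-s^2|c|^2/2)\to\exp(-s^2|\theta|^2/2)$ for all $s$ and $\theta$. By the continuity theorem for Laplace transforms, this means $|c|^2\to|\theta|^2$ for all $\theta$, which is (A7).

Next, put $\bar a_W=a_W1\{|a_W|\le2\}$. For a deterministic vector $f$ with $|f|\le1$,
$$E^*(f'\bar a_W)^2\le\|E^*\bar a_W\bar a_W'\|_F=\big(E^*(\bar a_W'\bar a_{\check W})^2\big)^{1/2}\to0.$$
Hence the countably many conditions that define regularity hold in joint probability. Markov's inequality and a diagonal argument give $\mathcal G_n$. ∎

**Lemma 2.** *Let $w$ and $w+k$ be sequences of resamples, with $N$, $\Delta$ and $\sigma_t$ referring to $w$. Suppose that*
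$$\Delta\asymp N^2,\qquad\sum_tw_t^2(N+\sigma_t^2)=O(N^2),\qquad\sum_tk_t^2(N+\sigma_t^2)=o(N^2).$$
*Then $D_{w+k}/D_w\to1$, $|h_{w+k}-h_w|\to0$ and $(h_{w+k}-h_w)'v\to0$.*

**Proof.** The $k_t$ are integers, so $|k_t|\le k_t^2$ and $N_1:=\sum_t(w_t+k_t)\sim N$. The shift in the mean is $\nu=N_1^{-1}\sum_tk_t\tilde X^w_t$, and $E\nu^2=o(N)$ by the Cauchy–Schwarz inequality. Hence
$$D_{w+k}-D_w=\sum_tk_t(\tilde X_t^w)^2-N_1\nu^2=o_p(N^2).$$
The numerators of $h_{w+k}$ and $h_w$ differ by the vector with entries $k_t\tilde X_t^w-\nu(w_t+k_t)$. Its norm is $o_p(N)$, and by (F2) so is its inner product with $v$. The corresponding quantities for the numerator of $h_w$ are $O_p(N)$. The claims follow from (F1). ∎

The next lemma shows that a resample either ignores endogeneity altogether, or is concentrated in time and has almost no repetitions.

**Lemma 3.** *Every regular sequence has a subsequence along which $\sum_tw_t^2=o(\Delta)$ and one of the following holds.*

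*(N) $a_w'v\Rightarrow N(0,1)$.*

*(L) $\Delta=o(Nn)$, $\ \sum_t(w_t-1_S(t))^2(N+\sigma_t^2)=o(N^2)$, and $a_w'v-h_S'v\to0$.*

**Proof.** Suppose first that $\Delta=o(n^2)$. Then $\lambda_w\to0$ and $a_w'v-h_w'v\to0$. Put $R=\sum_tw_t(w_t-1)$. By (A4) and (F1),
$$R\sigma_*^2\le\sum_tw_t(w_t-1)\sigma_t^2=o(\Delta).\tag{A8}$$
By (A2), $R=o(N^2)$, so $\sum_tw_t^2=o(N^2)$. Passing to a subsequence, we are in one of three cases.

*Case 1: $\Delta=o(n^2)$ and $\Delta/N^2\to\infty$.* Split $\tilde X_t^w=U_t+G_t$, where $U_t$ collects the $v_j$ with $j\in S$. Since $\operatorname{Var}U_t\le\min(m,\sigma_t^2)$, (A8) gives
$$\sum_tw_t^2\operatorname{Var}U_t\le Nm+o(\Delta)=o(\Delta).$$
The form $\sum_tw_tU_tv_t$ has trace at most $N$ in absolute value, so it is $o_p(\sqrt\Delta)$ by (F2). Given $G$, the sum $\sum_tw_tG_tv_t$ is centered normal with variance $\sum_tw_t^2G_t^2=D_w(1+o_p(1))$. Thus (N) holds.

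*Case 2: $\Delta=o(n^2)$ and $\Delta=O(N^2)$.* Fix $\varepsilon>0$ and take $r=\sigma_*^2/\varepsilon^2$. By (A3), the dates farther than $r$ from $t_0$ carry weight at most $2\varepsilon N$. Among the other dates, those with $w_t\ge2$ carry weight at most $\{2R(2r+1)\}^{1/2}$, by the Cauchy–Schwarz inequality. This is $o(N)$, because $R=o(N^2)$ and $Rr=o(N^2)$. So the repeated dates carry total weight $o(N)$.

Consequently, the dates within $N/8$ of $t_0$ eventually carry less than half of the weight. Then (A3) gives $\sigma_*^2\ge N/128$. By (A2) and (A8), we get $\Delta\asymp N^2$, $N=o(n)$ and $R=o(N)$. Since $(w_t-1_S(t))^2\le w_t(w_t-1)$, the first two claims in (L) follow. Lemma 2 with $k=1_S-w$ gives the third.

*Case 3: $\Delta\asymp n^2$.* By (A2), $N\asymp n$ and $\sigma_*^2\asymp n$. By (A6), $\sum_tw_t^2=O(n)$. Along a subsequence, the functions $s\mapsto w_{\lceil ns\rceil}$ therefore converge weakly in $L^2[0,1]$ to some $f\ge0$ with $\int f>0$.

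We first show that $f$ is constant. Realize $X_t-X_1$ as $\sqrt nB((t-1)/n)$, and put
$$\bar B_f=\frac{\int fB}{\int f},\qquad \lambda(B)=\frac{\int f(B-\bar B_f)^2}{\int\tilde B^2}.$$
The partial-sum condition in the definition of regularity yields, almost surely,
$$\int_0^sf(r)\big(B(r)-\bar B_f\big)dr=\lambda(B)\int_0^s\tilde B(r)\,dr\qquad\text{for all }s .$$
Wiener measure has full support, and both sides are unchanged when a constant is added to $B$. So the identity holds for every nonconstant continuous path. By bounded convergence, it also holds for $B=1_{[0,s_0]}$ with $0<s_0<1$.

If $0<\int_0^{s_0}f<\int f$, differentiation in $s$ shows that $f$ is a positive constant on each side of $s_0$. Such an $s_0$ exists. It follows that every $s_0\in(0,1)$ qualifies, and so $f$ is constant.

Thus $\lambda_w\to f$ and $\bar X_w-\bar X_{\mathbf 1}=o_p(\sqrt n)$. Put $\omega_t=w_t-f$. The difference between the vectors $\sqrt{D_w}\,a_w$ and $(\omega_t\tilde X_t^{\mathbf 1})_t$ has norm $o_p(n)$, and its inner product with $v$ is $o_p(n)$.

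Divide the dates into $J$ blocks of nearly equal length, which we call cells. Let $\Pi$ average within cells. Write $\tilde X^{\mathbf 1}=Lv$, with $L$ as in Section A.1 for $m=n$, and put $Y=L\Pi v$. The rows of $L(\mathrm{Id}-\Pi)$ have squared norm $O(n/J)$. Its diagonal is bounded and is affine in $t$ on each cell. Since $\omega$ tends weakly to zero, the form $\sum_t\omega_t(\tilde X_t^{\mathbf 1}-Y_t)v_t$ has trace $o(n)$. Therefore
$$\sum_t\omega_t(\tilde X_t^{\mathbf 1}-Y_t)v_t=o(n)+O_p(n/\sqrt J),\qquad \sum_t\omega_t^2(\tilde X_t^{\mathbf 1}-Y_t)^2=O_p(n^2/J),$$
where the $O_p$ bounds are uniform in $J$.

On each cell, $Y_t/\sqrt n$ is affine in $t/n$ with tight coefficients. Weak convergence of $\omega$ thus gives $|\Pi c|=o_p(n)$ for $c=(\omega_tY_t)_t$, and hence $c'\Pi v=o_p(n)$. Given $\Pi v$, the variable $c'(\mathrm{Id}-\Pi)v$ is centered normal with variance $|c|^2-o_p(n^2)$. Letting $n\to\infty$ and then $J\to\infty$, and using $|a_w|\to1$, we obtain (N).

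In all three cases, the bounds obtained give $\sum_tw_t^2=o(\Delta)$. ∎

By the *linear case* we mean $T_n=h_{\mathbf 1}'u$ and $T^*=a_W'u$.

**Lemma 4.** *If the plan is consistent at $0$, then $T_n$ and the conditional law of $T^*$ have the same joint subsequential limits as in the linear case with correlation $\delta_\psi$.*

**Proof.** We use the invariance principle for multilinear forms; see Rotar' (1979) and Mossel, O'Donnell and Oleszkiewicz (2010). Let $\xi_t$ be i.i.d. centered vectors with finite fourth moments. Suppose that
$$\sum_{s,t}\|C_{st}\|_F^2=O(1),\qquad\max_t\sum_s\big(\|C_{st}\|_F^2+\|C_{ts}\|_F^2\big)\to0.$$
Then the characteristic function of $\sum_{s\ne t}\xi_s'C_{st}\xi_t$ changes by $o(1)$ when the $\xi_t$ are replaced by Gaussian vectors with the same covariance.

Let $\psi$ be nonlinear and take $\xi_t=(\eta_t,v_t)'$, whose correlation is $\delta_\psi$. For $w$ regular or equal to $\mathbf 1$, write $\sqrt{D_w}\,h_w'\eta=\eta'\Gamma v$ and $D_w=v'\Lambda v$. We have $\|\Gamma\|_F^2=O(\Delta)$ by (A6), and $\|\Lambda\|_F\le\Delta$. Moreover:

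- Each column of $\Gamma$, and its diagonal, has squared norm at most $\sum_tw_t^2$, which is $o(\Delta)$ by Lemma 3.
- Row $t$ of $\Gamma$ has squared norm $w_t^2\sigma_t^2$. This is uniformly $o(\Delta)$, by (F1) and $\max_t|h_{w,t}|\to0$.
- The matrix $\Lambda$ is positive semidefinite, with $\Lambda_{jj}\le N$ and trace $\Delta$. So each row, and the diagonal, has squared norm at most $N\Delta=o(\Delta^2)$.

The diagonal terms of $\eta'\Gamma v/\sqrt\Delta$ and $v'\Lambda v/\Delta$ can thus be replaced by their means, which agree in the two models. The invariance principle applies to every finite linear combination of the remaining terms.

By (F1) and continuous mapping, $T_n$ and any fixed number of independent draws of $T^*$ have the same joint limits as in the linear case. For linear $\psi$, this is immediate from Assumption 3 and the tightness given by Lemma 3 and Theorem 1. Finally, the empirical law of $r$ draws approximates the conditional law in Kolmogorov distance, uniformly in $n$, as $r\to\infty$. ∎

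We now divide the resamples of a plan that is consistent at $0$ into two classes. Let $r_n(w)$ be the Kolmogorov distance from the law of $a_w'v$ to $N(0,1)$, and put
$$\theta_n(w)=\frac{\Delta}{Nn}+\frac1{N^2}\sum_t(w_t-1_S(t))^2(N+\sigma_t^2)+E\min\big(1,|a_w'v-h_S'v|\big).$$
By Lemma 3, $\sup_{\mathcal G_n}\min(r_n,\theta_n)\to0$. Define
$$\mathcal L_n=\{w\in\mathcal G_n:\theta_n(w)\le r_n(w)\},\qquad \pi_n=P(W\in\mathcal L_n).$$
Then $\theta_n\to0$ uniformly on $\mathcal L_n$, and $r_n\to0$ uniformly on $\mathcal G_n\setminus\mathcal L_n$.

**Lemma 5.** *Let the plan be consistent at $0$. Every subsequence has a further subsequence along which $\pi_n\to\pi_\infty$, $a_W'v\Rightarrow A$, and the following hold.*

*(i) The law of $A$ is a mixture that gives weight $1-\pi_\infty$ to $N(0,1)$. Also $EA^4\le\max(3,C_0)$, and*
$$EA^2\le1+\pi_\infty(\gamma-1)-\frac1{40}\limsup_nE\Big[\frac{g(S)}{25+g(S)};\ W\in\mathcal L_n\Big].$$

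*(ii) For every $\delta$, $T^*\Rightarrow\delta_\psi A+(1-\delta_\psi^2)^{1/2}Z$ with $Z$ standard normal and independent of $A$, and*
$$\big|\lim_np_n(\delta)-\alpha-z\phi(z)(\gamma-EA^2)\delta_\psi^2\big|\le C_\alpha\delta_\psi^4.$$

**Proof.** On $\mathcal L_n$ we may replace $a_W'v$ by $h_S'v$. Theorem 1 then gives tightness and, by uniform integrability, part (i).

For (ii), Lemma 4 lets us work in the linear case with $\delta=\delta_\psi$. Let $\Xi_n$ be the conditional law of $a_W'v$ given $v$. The pair $(h_{\mathbf 1}'v,\Xi_n)$ is tight and does not involve $\delta$. Choose the subsequence so that it converges to $(\tau,\Xi)$. The mean of the random measure $\Xi$ is the law of $A$.

Put $s=\delta/\sqrt{1-\delta^2}$ and $H(a,q)=P(|a+Z|>q)$. After division by $\sqrt{1-\delta^2}$, the two statistics are
$$s\,h_{\mathbf 1}'v+h_{\mathbf 1}'e\qquad\text{and}\qquad s\,a_W'v+a_W'e.$$
Here $h_{\mathbf 1}'e$ is standard normal and independent of $v$. Given $(v,W,\check W)$, the pair $(a_W'e,a_{\check W}'e)$ is normal, and its covariance tends to the identity by (A7). This gives the limit of $T^*$. Computing two moments conditionally on $v$ also gives
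$$P^*\big(|s\,a_W'v+a_W'e|>q\big)-\int H(sa,q)\,\Xi_n(da)\to0.$$
The rescaled critical value therefore converges, jointly with the test statistic, to the unique solution $q_s$ of $\int H(sa,q_s)\,\Xi(da)=\alpha$. Thus $p_n(\delta)\to EH(s\tau,q_s)$.

Taylor's formula gives $H(a,q)=H(0,q)+a^2q\phi(q)+O(a^4)$, uniformly in $q\ge0$. With $M_2=\int a^2\,\Xi(da)$, we obtain
$$EH(s\tau,q_s)-\alpha=s^2E\big[q_s\phi(q_s)(\tau^2-M_2)\big]+O(s^4).$$
We also have $|H(0,q_s)-\alpha|\le s^2M_2$. The function $q\phi(q)$ is smooth and bounded, and $H(0,\cdot)$ is strictly decreasing with nonzero slope at $z$. Hence $|q\phi(q)-z\phi(z)|\le c_\alpha|H(0,q)-\alpha|$ for all $q\ge0$ and some $c_\alpha$.

Since $EM_2^2\le EA^4$, replacing $q_s$ by $z$ in the last display costs $O(s^4)$. All constants depend only on $\alpha$. This proves (ii) for $|\delta|\le1/2$, and enlarging $C_\alpha$ covers the other values. ∎

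### A.3 Proof of Theorem 2

We begin with a consequence of Lemma 2. For a block $I$, we have $\sigma_t^2\le|I|+\operatorname{dist}(t,I)$. Hence, if $|I|\to\infty$, $|I|=o(n)$ and $d(w,I)\to0$, then $\lambda_w\to0$ and
$$|a_w-h_I|\to0,\qquad(a_w-h_I)'u\to0.\tag{A9}$$

Clearly (a) implies (b) and (c).

*Each of (b) and (c) implies (d).* Take a subsequence as in Lemma 5. Under (b), equating the second moments of the two limit laws gives $EA^2=\gamma$. Under (c), letting $\delta\to0$ in Lemma 5(ii) gives $EA^2\ge\gamma$. Since $\gamma>1$, Lemma 5(i) forces $\pi_\infty=1$ and $g(S)\to0$. Thus $\theta_n(W)\to0$ and $g(S)\to0$ along the full sequence.

In particular, $N/m\to1$. Since $\Delta\ge ED_S\ge(m^2-1)/6$ and $\Delta/(Nn)\to0$, also $m/n\to0$.

Let $i_0=\lceil m/2\rceil$ and $I=\{t_{i_0}+i-i_0:1\le i\le m\}$. Then
$$\sum_{t\in S}\operatorname{dist}(t,I)\le\sum_i\min(i,m-i)(t_{i+1}-t_i-1)\le2m^2g(S).$$
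The left side is at least $|S\setminus I|^2/4$, and $|I\setminus S|=|S\setminus I|$. So $d(1_S,I)\to0$.

With probability tending to one, $I$ carries more than half of the weight of $W$, and therefore contains $t_0$. Then (A2) gives $\operatorname{dist}(t,I)\le4\sigma_t^2$, where $\sigma_t$ refers to $W$. Together with $\theta_n(W)\to0$, this yields $d(W,I)\to0$.

It remains to prove the overlap condition. By (A7) and (A9), $h_I'h_{\check I}\to0$. If the condition failed, we could select deterministic pairs of blocks with diverging lengths, overlap ratio at least some $\varepsilon>0$, and $h_I'h_{\check I}\to0$. Rescale their union to $[0,1]$. Along a subsequence, the blocks converge to intervals $J$ and $\check J$ with $|J\cap\check J|\ge\varepsilon$. Then $h_I'h_{\check I}$ converges in law to a ratio with numerator
$$\int_{J\cap\check J}(B-\bar B_J)(B-\bar B_{\check J}),$$
where the bars denote averages over the intervals. This functional is positive at any nonzero continuous path that is supported inside $J\cap\check J$ and integrates to zero. It is therefore nonzero with positive probability, a contradiction.

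*(d) implies (a).* By (A9), we may replace $(a_W'u,a_{\check W}'u)$ by $(h_I'u,h_{\check I}'u)$. Each coordinate has the same limit law as $h_{\mathbf 1}'u$, and depends only on the innovations dated in its own block.

Let $I$ be the longer block, so that $|I\cap\check I|=o_p(|I|)$. In $h_I'u$, set the innovations dated in $I\cap\check I$ to zero. By (A1) and (F2), this changes the numerator and the denominator by $o_p(|I|)$, and hence the ratio by $o_p(1)$. Given the blocks, the modified statistic is independent of $h_{\check I}'u$.

The two-draw criterion now gives consistency at every $\delta$ in the linear case. Lemma 1 then gives (A7), and Lemmas 1 and 4 extend the conclusion to every statistic in Assumption 3. ∎

### A.4 Proof of Theorem 3

Take a subsequence as in Lemma 5. We first show that
$$\pi_\infty>\alpha\quad\Longrightarrow\quad\limsup_nb_n^*\le\alpha b/\pi_\infty.\tag{A10}$$
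Fix $b_1\in(b,1)$, $p\in(\alpha/\pi_\infty,1)$ and $\varepsilon>0$ with $\pi_\infty(p-2\varepsilon)>\alpha$. Arrange the dates on a circle and draw a uniform arc of $\lceil pn\rceil$ dates. Put each date of the arc into $\mathcal C$ independently with probability $b_1$.

Let $w\in\mathcal L_n$. By (A3), the dates within $\varepsilon n$ of $t_0$ carry a share $1-o(1)$ of the weight. The arc contains all these dates with probability at least $p-2\varepsilon-o(1)$. Since $\sum_tw_t^2=O(N)$, Chebyshev's inequality shows that in this event $\sum_{t\in\mathcal C}w_t\ge bN$ with conditional probability $1-o(1)$. These estimates are uniform on $\mathcal L_n$.

Also $|\mathcal C|\le(pb_1+\varepsilon)n$ with probability $1-o(1)$. By averaging, for large $n$ some fixed $\mathcal C$ of at most this size satisfies $P(\sum_{t\in\mathcal C}W_t\ge bN)>\alpha$. Letting $\varepsilon\downarrow0$, $p\downarrow\alpha/\pi_\infty$ and $b_1\downarrow b$ proves (A10).

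*(i)* A valid plan has $\pi_n\to1$, by Section A.3, so (A10) gives the bound. Block subsampling with $\ell\to\infty$ and $\ell=o(n)$ satisfies Theorem 2(d), and attains the bound by (1).

*(ii)* If $\pi_\infty>\alpha$, then (A10) gives $\pi_\infty\le\alpha b/\kappa$. Otherwise the same inequality holds because $\kappa\le b$. By Lemma 5(i),
$$\gamma-EA^2\ge(1-\alpha b/\kappa)(\gamma-1).$$
Both claims now follow from Lemma 5.

*(iii)* Here $|h_W|=1$ and $\lambda_W\to0$. Two draws are disjoint with probability $1-O(\ell^2/n)$. So (A7) holds, and the plan is consistent at $0$.

For the uniform subset, $\Delta/(Nn)\to1/6$ by (A1) and the law of large numbers. Such draws lie outside $\mathcal L_n$ with probability tending to one, so they give $a_W'v\Rightarrow N(0,1)$. The blocks give $a_W'v\Rightarrow\tau$. Thus $EA^2=1+(\alpha b/\kappa)(\gamma-1)$, and Lemma 5(ii) gives the size bound.

Finally, let $|\mathcal C|\le\kappa_1n$ with $\kappa_1<\kappa\le b$. The uniform subset has an outlier share of at least $b$ with probability $o(1)$, by Chebyshev's inequality. For the block, this probability is at most $\kappa_1/b+o(1)$, by Markov's inequality. The total is at most $\alpha\kappa_1/\kappa+o(1)$, uniformly in $\mathcal C$, and is eventually below $\alpha$. Hence $\liminf_nb_n^*\ge\kappa$. ∎

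### A.5 Proof of Theorem 4

*(i)* Take $I$ from Theorem 2(d). Then $|I|/N\to1$, and every $t\in S$ satisfies
$$\operatorname{dist}(t,I)\le d(W,I)\,|I|^2=o_p(n).$$
So $S$ has diameter $o_p(n)$. For $\alpha<p<1$, a uniform arc of $\lceil pn\rceil$ dates contains $S$ with probability $p-o(1)$. Some fixed arc therefore contains $S$ with probability above $\alpha$, and $\limsup_nb_n^*\le p$. Let $p\downarrow\alpha$. Attainment follows from (1).

*(ii)* For the drawn block $I$, we have $d(W,I)\le k^2(\ell+n)/\ell^2\to0$. Two such blocks are disjoint with probability tending to one, so Theorem 2(d) holds. A resample lies inside $\mathcal C$ only if all $k$ extra dates do, which has probability $(|\mathcal C|/n)^k$. This exceeds $\alpha$ only if $|\mathcal C|/n>\alpha^{1/k}$. ∎

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society* 6, 170–176.

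Andrews, D. W. K., and P. Guggenberger (2009). Hybrid and size-corrected subsampling methods. *Econometrica* 77, 721–762.

Basawa, I. V., A. K. Mallik, W. P. McCormick, J. H. Reeves and R. L. Taylor (1991). Bootstrapping unstable first-order autoregressive processes. *Annals of Statistics* 19, 1098–1101.

Camponovo, L., O. Scaillet and F. Trojani (2012). Robust subsampling. *Journal of Econometrics* 167, 197–210.

Camponovo, L., O. Scaillet and F. Trojani (2016). Predictability hidden by anomalous observations. arXiv:1612.05072.

Cavanagh, C. L., G. Elliott and J. H. Stock (1995). Inference in models with nearly integrated regressors. *Econometric Theory* 11, 1131–1147.

Choi, I., and T. K. Chue (2007). Subsampling hypothesis tests for nonstationary panels with applications to exchange rates and stock prices. *Journal of Applied Econometrics* 22, 233–264.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Annals of Mathematical Statistics* 23, 169–192.

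Kostakis, A., T. Magdalinos and M. P. Stamatogiannis (2015). Robust econometric inference for stock return predictability. *Review of Financial Studies* 28, 1506–1553.

Kuffner, T. A., S. M. S. Lee and G. A. Young (2017). Optimal hybrid block bootstrap for sample quantiles under weak dependence. arXiv:1710.02537.

Lucas, A. (1995). Unit root tests based on M estimators. *Econometric Theory* 11, 331–346.

Mossel, E., R. O'Donnell and K. Oleszkiewicz (2010). Noise stability of functions with low influences: Invariance and optimality. *Annals of Mathematics* 171, 295–341.

Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, second edition. Springer.

Paparoditis, E., and D. N. Politis (2003). Residual-based block bootstrap for unit root testing. *Econometrica* 71, 813–855.

Politis, D. N., and J. P. Romano (1994). Large sample confidence regions based on subsamples under minimal assumptions. *Annals of Statistics* 22, 2031–2050.

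Romano, J. P., and M. Wolf (2001). Subsampling intervals in autoregressive models with linear time trend. *Econometrica* 69, 1283–1314.

Rotar', V. I. (1979). Limit theorems for polylinear forms. *Journal of Multivariate Analysis* 9, 511–530.

Salibian-Barrera, M., and R. H. Zamar (2002). Bootstrapping robust estimates of regression. *Annals of Statistics* 30, 556–582.

Singh, K. (1998). Breakdown theory for bootstrap quantiles. *Annals of Statistics* 26, 1719–1732.

Stambaugh, R. F. (1999). Predictive regressions. *Journal of Financial Economics* 54, 375–421.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9, 1135–1151.

Tewes, J., D. J. Nordman and D. N. Politis (2017). Convolved subsampling estimation with applications to block bootstrap. arXiv:1706.07237.
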